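# Hardness of bandwidth dimensioning in FIFO networks with high line rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network calculus is used to choose service rates that keep the delays of a FIFO network bounded. When paths have at most $h$ servers, total flow analysis never asks for more than $h$ times the rates necessary for stability. Linear programming methods do much better on benchmarks, and one may hope for a tractable method with a better guarantee.

We show that, unless $\mathrm P=\mathrm{NP}$, only a constant factor can be gained. We use the fluid model with token-bucket flows, rate-latency (min,plus) service curves and output shapers, and we allow line rates up to $h^7$ times the service rates. For every multiple $h\ge500$ of 5, it is NP-hard to distinguish networks that are stable at load 1 from networks that are unstable at load $500/h$. With larger line rates, the same gap holds for meeting a deadline in feed-forward networks. Finally, without any complexity assumption, we construct feed-forward networks whose delays are at most $4h^2$ at load 1, but whose unfolding into a tree has delays exponential in the depth at load $500/h$. Their line rates are proportional to the depth.

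## 1 Introduction

In a deterministic network, each class of traffic receives a guaranteed rate on every link and is served in FIFO order. The designer must choose these rates so that delays stay bounded, or below a deadline. A pessimistic analysis therefore wastes bandwidth.

Bouillard [1] proposed a polynomial-size linear program (PLP) as a compromise between total flow analysis (TFA, or TFA++ when shaping is used) and the exponential-size programs of [3]. The program is written for trees. Other topologies are reduced to trees by unfolding the network or by splitting the flows. In one carrier network of [1], a deadline is certified with 1.35 Gb/s by TFA++, with 1 Gb/s by PLP, and with 540 Mb/s by the exponential program. On the ring tested there, PLP appears to certify stability up to full load.

**Objective and contributions.** We ask how close to the necessary bandwidth any successor of PLP can be guaranteed to come. We keep the model of [1]. Let $h$ bound the number of servers on a path. TFA certifies stability at every load below $1/(h-1)$ [4], so it over-provisions by a factor at most $h$. For every multiple $h\ge 500$ of 5, we prove the following.

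1. It is NP-hard to distinguish networks stable at load 1 from networks unstable at load $500/h$, when line rates may reach $h^7$ times the service rates (Theorem 1). On this class, the guarantee of TFA is optimal up to a constant among polynomial-time methods, unless $\mathrm P=\mathrm{NP}$.
2. For every $K\ge1$, it is NP-hard to distinguish feed-forward networks that meet a deadline at load 1 from those that exceed it by a factor $K$ at load $500/h$ (Theorem 2). Here line rates are $O(h^8\log(Kh))$ times the service rates.
3. Unfolding can lose the same factor in bandwidth, even if the tree is then analyzed exactly (Theorem 3). This result is unconditional. It uses line rates proportional to the depth of the network.

The results are asymptotic in $h$. They concern links much faster than the rate guaranteed to the class, the regime called soft slicing in [1].

Section 2 sets up the model and Section 3 discusses earlier work. Section 4 defines a family of networks, which are shown to be stable in one case (Section 5) and unstable in another (Section 6). Section 7 proves that the two cases are hard to tell apart, and Section 8 treats unfolding.

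## 2 Network calculus framework

We refer to [2] for background.

### 2.1 Network model

Flow $i$ has burst $b_i$ and rate $r_i$, and follows a path of at most $h$ distinct servers. Server $j$ has service curve $\beta_j(t)=R_j(t-T_j)_+$ and shaping curve $L_j+C_jt$, with a finite *line rate* $C_j\ge R_j$. The set of flows crossing it is $\mathrm{Fl}(j)$.

A trajectory gives the cumulative input $A_i^j$ and output $D_i^j\le A_i^j$ of each flow at each of its servers. These functions on $\mathbb R_+$ start from 0, never decrease and are left-continuous. The output of a flow at one server is its input at the next. We write $E_i$ for its first input, and $A^j,D^j$ for the sums over $\mathrm{Fl}(j)$. The arrival date of the data leaving $j$ at time $t$ is
$$\varphi_j(t)=\sup\{u\in[0,t] : A^j(u)\le D^j(t)\},$$
which is non-decreasing in $t$. The trajectory is *admissible* if, for all $s\le t$:

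- (arrival) $E_i(t)-E_i(s)\le b_i+r_i(t-s)$;
- (service) $D^j(t)\ge\inf_{u\le t}\{A^j(u)+\beta_j(t-u)\}$;
- (shaping) $D^j(t)-D^j(s)\le L_j+C_j(t-s)$;
- (FIFO) $A_i^j(\varphi_j(t))\le D_i^j(t)\le A_i^j(\varphi_j(t)+)$.

**Stability and dimensioning.** The load of server $j$ is $U_j=\sum_{i\in \mathrm{Fl}(j)}r_i/R_j$, and the load of the network is $\max_jU_j$. We call a network *stable* if delays are bounded over all admissible trajectories.

Let $\mathcal N$ have load 1. For $\lambda\ge1$, let $\lambda\mathcal N$ be the network in which all $R_j$ and $C_j$ are multiplied by $\lambda$. Its load is $1/\lambda$. A *dimensioning method* returns some $\lambda\ge1$ such that $\lambda\mathcal N$ is stable. It has *ratio* $K$ if its answer never exceeds $K$ times the infimum of such values.

### 2.2 Delays and ages

Suppose that flow $i$ crosses $j_1,\dots,j_k$ before $j$, and set $\tau_i^j=\varphi_{j_1}\circ\dots\circ\varphi_{j_k}$. The *age* of the flow at server $j$ and time $t$ is $t-\tau_i^j(t)$. It is a sum of $k$ local delays, of the form $u-\varphi_{j'}(u)$ with $u\le t$. By the FIFO constraints, end-to-end delays are also bounded by sums of local delays.

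Let $g_j(t)$ be the mean age of the flows of $\mathrm{Fl}(j)$, weighted by their rates. With $L=\max_jL_j$, define
$$c=\max_j\Big(T_j+\frac1{R_j}\sum_{i\in\mathrm{Fl}(j)}(b_i+hL)\Big).$$

**Lemma 1.** *Consider an admissible trajectory and a server with $U_j\le1$. For every $t$ there is $s\le t$ such that*
$$t-\varphi_j(t)\le c+U_j\big(g_j(s)-g_j(\varphi_j(t))\big).$$

*Proof.* Let $u=\varphi_j(t)$. Since $A^j$ is lower semicontinuous, the infimum in the service constraint is attained at some $s$. Then $A^j(s)\le D^j(t)$, so $s\le u$, and
$$R_j(t-s-T_j)\le D^j(t)-A^j(s)\le A^j(u+)-A^j(s).$$
The shaping constraints bound the jumps of every output by $L$. Applying the FIFO constraints along the path of flow $i$ therefore gives
$$A_i^j(s)\ge E_i(\tau_i^j(s)),\qquad A_i^j(u+)\le E_i(\tau_i^j(u)+)+hL.$$
We apply the arrival constraints and sum over $i$:
$$t-s\le c+U_j\big(u-s+g_j(s)-g_j(u)\big).$$
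It remains to subtract $u-s\ge0$ and use $U_j\le1$. ∎

If $\Delta$ is the supremum of the local delays up to a finite horizon, Lemma 1 gives $\Delta\le c+U(h-1)\Delta$ at load $U\le 1$. This is the argument of Charny and Le Boudec [4]. It shows that always answering $\lambda=h$ is a dimensioning method of ratio $h$. In Section 5 we also use the negative term of the lemma.

## 3 State of the art

**Upper bounds.** Bouillard and Stea [3] compute exact delays in unshaped feed-forward FIFO networks with a mixed-integer program of exponential size. PLP [1] keeps polynomially many of its constraints and adds constraints from shaping and from simpler analyses. It has since been applied to deficit round-robin [10]. More recently, LUDB++ [11] improved on the exponential linear program on most of a set of shaped tandems and trees. To our knowledge, no tractable method has been shown to have ratio $o(h)$ on general topologies.

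**Unstable networks.** Above load $1/(h-1)$, no delay bound holds uniformly over all topologies [4, 5]. Andrews [6] constructed FIFO networks that are unstable at arbitrarily small load. Our unstable trajectories use the same basic mechanism: delay creates bursts, and synchronized bursts create more delay. These examples do not limit a method that is given the topology, since the method might recognize the bad networks. Rings of work-conserving servers, for instance, are stable at every load below 1 [7]. Our use of the mean age is inspired by the backlog argument for rings.

**Complexity.** Computing exact delays in feed-forward networks under blind multiplexing is NP-hard [8], and stability is undecidable for some priority queueing networks [9]. Both statements concern exact answers. We know of no published hardness result for FIFO stability that withstands a multiplication of all rates by a large constant.

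Our reduction uses Håstad's three-query test and its Fourier analysis [12]. Servers act on real dates, so we also need soundness against orderings. For this we borrow the technique of bucketing and hypercontractivity from the study of ordering constraints [13, 14].

## 4 A family of networks

Fix an integer $m\ge100$, and set
$$h=5m,\qquad \kappa=\frac1{10m},\qquad \varepsilon=\frac1{4m^2}.$$

### 4.1 Selectors

A *selector* is a finite multiset $\Omega$ of quadruples $(x,y,z,\sigma)\in X\times Y\times Z\times\{\pm1\}$, exactly half of which have *sign* $\sigma=1$. The sets $X,Y,Z$ are disjoint, and each of their elements occurs in $\Omega$. Probabilities refer to a uniform element of $\Omega$.

A set $S\subseteq X\times Y\times Z$ is a *staircase* if there are total orders on $X$ and $Z$ such that $(x,y,z)\in S$, $x'\preceq x$ and $z'\preceq z$ imply $(x',y,z')\in S$.

**Definition 1.** A selector is *blind* if every staircase $S$ satisfies
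$$|\Pr(S\mid\sigma=1)-\Pr(S\mid\sigma=-1)|\le\varepsilon.$$
It is *separable* if the elements of $X\cup Y\cup Z$ can be labeled *fast* or *slow* so that
$$\Pr(x,y,z\text{ are all fast})\ge\tfrac18,\qquad \Pr(x,y,z\text{ are all fast}\mid\sigma=-1)\le\kappa.$$

### 4.2 From a selector to a network

**Cells.** The set of *types* is $\Gamma=\Omega\times\{1,\dots,10m\}$. A type is *express* if its last coordinate is 1, and *ordinary* otherwise.

A *cell* has one server for each element of $X\cup Y\cup Z$, an express lane, an ordinary lane, and a *hub*. All its servers except the hub are called *relays*. A *visit* of a given type crosses five servers: $x$, $y$, $z$, the lane of that type, and the hub. Let $p_j$ be the fraction of types that use server $j$.

Cells are indexed by a *column* $a\in\mathbb Z_m$ and a *level* $k$. After a visit of sign $1$ to cell $(a,k)$, a flow goes to $(a,k+1)$. After a visit of sign $-1$, it goes to $(a+1,k+1)$, and we say that the visit *advances*.

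**Flows.** For each cell and each word of $\Gamma^m$, one flow starts at that cell and makes the $m$ visits described by the word. Its rate and its burst both equal $r=1/(m|\Gamma|^m)$. We use two networks:

- in the cyclic network $\mathcal C(\Omega)$, levels belong to $\mathbb Z_m$;
- in the feed-forward network $\mathcal F_H(\Omega)$, with $H\ge m$, levels belong to $\{1,\dots,H\}$ and paths are truncated after level $H$.

The visits of a flow have distinct levels, so no server is repeated.

**Servers.** Let $\nu$ be the number of cells and $\Lambda=5\nu h^5$. We take
$$T_j=1,\quad L_j=0,\quad C_j=\Lambda p_j,\quad R_j=\begin{cases}1&\text{for a hub,}\\32m^2p_j&\text{for a relay.}\end{cases}$$
Thus $C_j/R_j\le h^7$ in $\mathcal C(\Omega)$, and $C_j/R_j\le h^6H$ in $\mathcal F_H(\Omega)$.

The *rank* of a flow at a cell is its number of earlier visits. The rank and the word determine the starting cell. Hence the following holds at every cell of $\mathcal C(\Omega)$, and at levels at least $m$ of $\mathcal F_H(\Omega)$.

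> (P) The flows visiting the cell have total rate 1. For a uniformly chosen one, the rank is uniform on $\{0,\dots,m-1\}$, and the word is uniform and independent of the rank.

Both networks therefore have load 1, and their relays have load at most $1/(32m^2)$. For fixed $m$ and $H$, their size is polynomial in $|\Omega|$.

The relays are too lightly loaded to add much delay, but they can change the order in which data reach the hub. If they can put first data that will not advance, these data entitle the hub to delay the rest, and are then caught by another hub of the same column. With a blind selector, the order is almost unrelated to the next move, and delays cannot build up in this way.

## 5 Blind selectors give stable networks

**Proposition 1.** *If $\Omega$ is blind and $\lambda\ge1$, all delays in $\lambda\mathcal C(\Omega)$ and $\lambda\mathcal F_H(\Omega)$ are at most $4h^2$.*

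*Proof.* Fix an admissible trajectory. In the feed-forward case, add all levels $k\le0$, together with the flows starting there, and let these flows send nothing. The trajectory remains admissible, and (P) now holds everywhere. We have $c\le2$.

Fix a finite horizon. Up to this horizon, let $\Delta$ and $\Delta'$ be the suprema of the local delays at hubs and at relays, and let $G$ be the supremum of the mean ages at hubs. All three are bounded by the horizon. Ages and end-to-end delays are at most $M=m(\Delta+4\Delta')$.

Lemma 1 gives $\Delta\le c+G$ and $\Delta'\le c+M/(32m^2)$. Hence $M\le m(G+5c)+M/(8m)$, and
$$M\le2m(G+5c).\tag{1}$$
At a hub $v$, Lemma 1 and $U_v\le1$ also give
$$t-\varphi_v(t)+g_v(\varphi_v(t))\le c+G.\tag{2}$$

*The two signs have almost the same mean age.* Let $g_v^\sigma(u)$ be the mean age at hub $v$ of the flows whose current visit has sign $\sigma$. Condition on the rank, the earlier types and the current lane. By (P), the current quadruple is still uniform in $\Omega$. The age is
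$$u-(\tau\circ\varphi_x\circ\varphi_y\circ\varphi_z)(u'),$$
where the date $u'$ and the non-decreasing map $\tau$ do not depend on this quadruple.

For each threshold $w$, the triples for which this expression exceeds $w$ form a staircase. To see this, order $Z$ by increasing $\varphi_z(u')$, and order $X$ so that the initial intervals $\{t:\tau(\varphi_x(t))<u-w\}$ decrease. We apply blindness and integrate over $w\in[0,M]$. This gives $|g_v^{1}-g_v^{-1}|\le\varepsilon M$, so $g_v^\sigma\le g_v+\varepsilon M/2$.

Let $\hat g_v^\sigma$ be the same mean restricted to ranks at most $m-2$. By (P), a random past of rank $\ell+1$ is obtained by prepending a random visit to a random past of rank $\ell$. Prepending a visit cannot decrease the age, so
$$\hat g_v^\sigma\le g_v^\sigma\le g_v+\varepsilon M/2.\tag{3}$$

*Contraction.* Consider a hub $v$ and a date $u$, and condition now on the current type. Applying the maps $\varphi$ of its four relays to $u$ gives the date $t\ge u-4\Delta'$ of entry into the cell.

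With probability $1/m$ the flow starts in this cell, and its age is $u-t$. Otherwise it comes from one of two hubs $v'$, and $v'$ determines the sign $\sigma$ of its previous visit. Given $v'$, its past is distributed as that of a uniform flow at $v'$ with sign $\sigma$ and rank at most $m-2$. Its mean age is thus
$$(u-t)+\big(t-\varphi_{v'}(t)\big)+\hat g_{v'}^\sigma(\varphi_{v'}(t)).$$
By (2) and (3),
$$G\le4\Delta'+\Big(1-\frac1m\Big)\Big(c+G+\frac{\varepsilon M}2\Big).$$
Using the bound on $\Delta'$ and then (1), we obtain
$$\frac Gm\le5c+\frac M{4m^2}\le5c+\frac{G+5c}{2m}.$$
Hence $G\le(10m+5)c$ and $M\le40m^2c\le4h^2$, whatever the horizon. ∎

The proof does not use the values of the line rates. Other latencies, bursts or parameters $L_j$ would only change $c$.

## 6 Separable selectors give unstable networks

**Proposition 2.** *Let $\Omega$ be separable and $1\le\lambda\le h/500$. Then $\lambda\mathcal C(\Omega)$ has an admissible trajectory with unbounded delays and backlogs. In $\lambda\mathcal F_H(\Omega)$, some flow ending at a hub of level $H$ has worst-case delay at least $2^{H/h^2}/4$.*

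We first describe the order of events on an auxiliary time axis. We then assign real durations and check the constraints.

### 6.1 The trajectory in auxiliary time

For $n\ge0$, the *local time* of *round* $n$ is $t-10n$. A cell $(a,k)$ is *active* in round $n$ if $a\equiv n \pmod m$. In $\mathcal F_H(\Omega)$, we also require $k>mn$.

Set $d_n=(1+\kappa)^n/2$. For $0\le q\le\min(m,n)$, Bernoulli's inequality gives
$$d_{n-q}\ge\tfrac9{10}d_n.\tag{4}$$
Every flow emits its *batch* $n$, of size $rd_n$, at constant pace during the local interval $[8,9]$ of round $n$. It emits nothing else. We write its cumulative process as $rE(t)$.

Data reaching server $j$ at time $u$ leave at time $\psi_j(u)$; that is, $D_i^j=A_i^j\circ\psi_j^{-1}$. In each round in which the cell of $j$ is active, $\psi_j$ interpolates linearly between the following values, given in local time.

| Server | Window | Values of $\psi_j$ |
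|---|---|---|
| slow element of $X\cup Y\cup Z$ | $[1,5]$ | $1\mapsto1,\ 2\mapsto4,\ 5\mapsto5$ |
| ordinary lane | $[3,7]$ | $3\mapsto3,\ 4\mapsto6,\ 7\mapsto7$ |
| hub | $[3,13]$ | $3\mapsto3,\ 4\mapsto10,\ 5\mapsto11,\ 6\mapsto12,\ 13\mapsto13$ |

Outside these windows, and for all other servers, $\psi_j$ is the identity. Each $\psi_j$ is an increasing homeomorphism with $u\le\psi_j(u)\le u+6$. Since paths are finite, all processes are well defined and continuous.

Call a type *quick* if $x,y,z$ are all fast. Call an advancing visit *regular* if it is neither quick nor express. A random advancing visit is regular with probability at least $1-2\kappa$.

**Lemma 2.** *Let cell $v$ be active in round $n$, and let $1\le q\le n$. Consider a flow that enters $v$ directly after an advancing visit. Suppose that it has made at least $q$ advancing visits, the last $q-1$ of which are regular. Then its batch $n-q$ enters $v$ during $[10n+2,10n+3]$.*

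*Proof.* Between any earlier cell of its path and $v$, the flow advances at least once and at most $m-1$ times. None of these cells is therefore active in round $n$, and all their maps fix $10n+3$. The batch is emitted before that date, so it enters $v$ by that date.

The last $q$ advancing visits take place in cells active in rounds $n-q,\dots,n-1$, respectively. In $\mathcal F_H(\Omega)$, this uses that their levels exceed $m(n-1)$. At the first of them, the batch reaches the hub at local time at least 8. It leaves at local time at least 12, which is local time 2 of the next round.

At each of the other advancing visits, which are regular, data entering at local time at least 2 reach the lane at time at least 4. They reach the hub at time at least 6, and leave it at time at least 12. Intermediate visits can only add delay. The lower bound follows by induction. ∎

**Lemma 3.** *Let a cell be active in round $n\ge m$. Its hub receives at least $9md_n/800$ data during the local interval $[2,3]$. Each of its relays $j$ receives at least $p_jd_n/(120m)$ data during the local interval $[0,1]$.*

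*Proof.* Property (P) holds at this cell. Choose a flow visiting it uniformly at random.

Let $q$ be its number of earlier advancing visits if its previous visit advances, and let $q=0$ otherwise. Given rank $\ell\ge1$, the mean of $q$ is $(\ell+1)/4$. Hence
$$\mathbb E[q]=\frac1m\sum_{\ell=1}^{m-1}\frac{\ell+1}4\ge\frac m8.$$
Given the rank and the earlier signs, all earlier advancing visits are regular with probability at least $1-2\kappa m=4/5$. Independently, the current type is quick with probability at least $1/8$.

When both events occur, Lemma 2 shows that batches $n-q,\dots,n-1$ enter the cell during $[2,3]$. They reach the hub without delay. By (4), the hub receives at least
$$\frac m8\cdot\frac45\cdot\frac18\cdot\frac9{10}\,d_n=\frac{9m}{800}\,d_n.$$

For the relays, consider the flows whose two previous visits advance, the more recent one being express and not quick. This event is independent of the current type. Its probability is at least $\frac12\cdot\frac14\cdot\kappa(1-\kappa)$.

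By Lemma 2 with $q=1$, batch $n-2$ of such a flow enters the previous cell during $[2,3]$, in the local time of round $n-1$. It reaches that cell's hub during $[4,5]$, and leaves it during $[10,11]$. This is the interval $[0,1]$ of round $n$, during which no relay of the current cell delays data. Relay $j$ therefore receives at least
$$p_j\,\frac{\kappa(1-\kappa)}8\cdot\frac9{10}\,d_n\ge\frac{p_jd_n}{120m}.\qquad ∎$$

### 6.2 The trajectory in real time

Fix a cell, a type, and one of the five stages of a visit. Consider the cumulative output, at that stage, of the flows that visit this cell with this type, multiplied by $|\Gamma|$. This function depends on the type only through its lane and the labels of $x,y,z$. There are at most 16 such patterns.

Let $W$ be the sum of these functions, with one term for each cell, pattern and stage. It has at most $80\nu$ terms. The increments of $D^j$ are at most $p_j$ times those of $W$.

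Each term is a combination of functions $E\circ\tau$, with non-negative weights of sum at most 1, where $t-30m\le\tau(t)\le t$. So it increases by at most $(3m+1)d_n$ on $[10n,10n+13]$.

We map the auxiliary date $t$ to the real date
$$\Theta(t)=E(t)+\frac{W(t)+d_0t}{\Lambda}.$$
This is an increasing homeomorphism of $\mathbb R_+$. On $[10n,10n+13]$, its second term increases by at most $250\nu md_n/\Lambda\le d_n/(60m^4)$. Consequently,
$$\Theta(10n+7)-\Theta(10n)\le\frac{d_n}{60m^4},\qquad \Theta(10n+13)-\Theta(10n)\le\frac98d_n.\tag{5}$$

*Proof of Proposition 2.* Compose all processes with $\Theta^{-1}$. We check the four constraints, still naming dates by their auxiliary values.

The arrival constraints hold because the increments of $E$ are at most those of $\Theta$. The shaping constraints hold because the increments of $D^j$ are at most $\Lambda p_j=C_j$ times those of $\Theta$.

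For FIFO, note that $\varphi_j(t)\ge\psi_j^{-1}(t)$ and that $A^j$ is constant between these two dates. So is each $A_i^j$, and hence $D_i^j(t)=A_i^j(\varphi_j(t))$.

Outside the windows of server $j$ we have $D^j=A^j$, and the service constraint holds. Let $t$ belong to a window $[t_1,t_2]$ of round $n$, so that $D^j(t)\ge A^j(t_1)$. If $n<m$, then (4) and (5) show that the real length of the window is less than $T_j=1$, which suffices.

If $n\ge m$, take $t_0=10n+2$ for a hub and $t_0=10n$ for a relay. Since $\lambda\le m/100$, (5) gives
$$\lambda R_j\big(\Theta(t_2)-\Theta(t_0)\big)\le\begin{cases}9md_n/800&\text{for a hub,}\\[2pt]32p_jd_n/(6000m)&\text{for a relay.}\end{cases}$$
By Lemma 3, this is at most $A^j(t_1)-A^j(t_0)$ in both cases. Hence $D^j(t)\ge A^j(t_0)+\lambda R_j(\Theta(t)-\Theta(t_0))$, and the trajectory is admissible.

Finally, take a flow starting at a cell active in round $n$. No part of its batch $n$ leaves the cell before local time 12. Its backlog thus reaches $rd_n$, and its delay reaches $\Theta(10n+12)-\Theta(10n+8)\ge d_n$.

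In $\mathcal C(\Omega)$ this happens for every $n$. In $\mathcal F_H(\Omega)$, a cell of level $H$ is active in round $n=\lceil H/m\rceil-1$. Since $1+\kappa\ge2^\kappa$, we then have $d_n\ge2^{H/h^2}/4$. ∎

## 7 Hardness of dimensioning

### 7.1 Recognizing blind selectors

We use two published results.

**Label Cover** [15, 16]. For every $\gamma>0$, there are finite label sets $P,Q$ for which the following problem is NP-hard. The input is a bipartite multigraph with a map $\pi_e:Q\to P$ on each edge $e=(u,v)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $v$ to that of $u$. One must distinguish inputs where all edges can be satisfied from inputs where at most a fraction $\gamma$ can. Multiplying both label sets by a common dummy set makes them as large as desired.

**Hypercontractivity** [17, Chapter 9]. Let $\mu\in\{\pm1\}^Q$ have independent coordinates of mean $\theta\in(0,1)$, and let $\mathsf Tf(w)=\mathbb E f(w\mu)$. Then $\|\mathsf Tf\|_2\le\|f\|_{1+\theta^2}$ for the uniform measure on $\{\pm1\}^Q$.

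**Lemma 4.** *For fixed $m$, it is NP-hard to distinguish separable selectors from blind selectors.*

*Proof.* Given a Label Cover input, choose independently and uniformly an edge $e=(u,v)$, vectors $x\in\{\pm1\}^P$ and $y\in\{\pm1\}^Q$, and a sign $\sigma$. Choose $\mu$ as above with $\theta=1-2\kappa$, and set
$$z_b=\sigma\,x_{\pi_e(b)}\,y_b\,\mu_b\qquad(b\in Q).$$
The selector is the distribution of $((u,x),(v,y),(v,z),\sigma)$, with $Y$ and $Z$ taken as disjoint copies. It can be written as a multiset of size linear in the number of edges.

Suppose that a labeling satisfies all edges. Declare a pair (vertex, vector) fast if the vector equals 1 at the label of the vertex. The three relevant coordinates are independent and uniform, so all three elements are fast with probability $1/8$. If $\sigma=-1$, this requires $\mu_b=-1$ at the label $b$ of $v$, which has probability $\kappa$. The selector is separable.

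Suppose now that at most a fraction $\gamma$ of the edges can be satisfied, and let $S$ be a staircase. We must show that $|\mathbb E[\sigma\mathbf 1_S]|\le\varepsilon/2$.

Let $q$ be a power of 2 that divides $2^{|P|}$ and $2^{|Q|}$. Following the order on $X$, cut the vectors attached to each vertex $u$ into $q$ consecutive blocks of equal size, with indicators $A_{u,1},\dots,A_{u,q}$. Define $B_{v,1},\dots,B_{v,q}$ in the same way from the order on $Z$.

Given $e$ and $y$, call a pair of blocks $(i,j)$ *full* if all its triples belong to $S$, and *mixed* if some but not all do.

*Mixed pairs.* If $(i',j')$ is mixed, every $(i,j)$ with $i<i'$ and $j<j'$ is full. Each diagonal $i-j=\text{constant}$ thus contains at most one mixed pair, and there are fewer than $2q$ in total.

Let $J$ be the set of indices $j$ that form a mixed pair with the block of $x$. Since $x$ is uniform given $(e,y)$, we have $\mathbb E|J|\le2$. Put $w_b=\sigma x_{\pi_e(b)}y_b$. This vector is uniform given $e$. By Cauchy–Schwarz and hypercontractivity, the sampled triple falls in a mixed pair with probability
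$$\mathbb E\sum_{j\in J}\mathsf TB_{v,j}(w)\le\Big(\mathbb E|J|\cdot\mathbb E_e\sum_{j=1}^q\|\mathsf TB_{v,j}\|_2^2\Big)^{1/2}\le\big(2q^{\,1-2/(1+\theta^2)}\big)^{1/2}.\tag{6}$$

*Full pairs.* Fix $(i,j)$ and drop these indices. Let $F_e(y)$ indicate that the pair is full. Its contribution to $\mathbb E[\sigma\mathbf 1_S]$ is $\delta=\mathbb E[\sigma A_u(x)F_e(y)B_v(z)]$.

For $V\subseteq Q$, let $V_e$ be the set of elements of $P$ with an odd number of $\pi_e$-preimages in $V$. Expanding $B_v$ in the Fourier basis gives
$$\delta=\mathbb E_e\sum_{|V|\text{ odd}}\hat A_u(V_e)\,\hat F_e(V)\,\hat B_v(V)\,\theta^{|V|}.$$
We have $\sum_V\hat F_e(V)^2\le1$ and $\theta^{2|V|}\le1/(4\kappa|V|)$. By Cauchy–Schwarz,
$$4\kappa\delta^2\le\mathbb E_e\sum_{|V|\text{ odd}}\frac{\hat A_u(V_e)^2\,\hat B_v(V)^2}{|V|}.\tag{7}$$

Let each vertex draw a set with probability equal to the square of the corresponding Fourier coefficient, and take a uniform element of this set as its label. It takes an arbitrary label if the set is empty, or with the remaining probability.

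Suppose that $v$ draws a set $V$ of odd size and that $u$ draws $V_e$. Then $V_e$ is not empty, and each of its elements has a preimage in $V$. So $e$ is satisfied with probability at least $1/|V|$. The right-hand side of (7) is therefore at most $\gamma$, and the full pairs contribute at most $q^2\sqrt{\gamma/(4\kappa)}$ in total.

Choose first $q$ so that (6) is at most $\varepsilon/4$. Then choose $\gamma$ so that $q^2\sqrt{\gamma/(4\kappa)}\le\varepsilon/4$, and finally the label sets. These choices depend only on $m$, and they make the selector blind. ∎

### 7.2 Main theorems

**Theorem 1.** *Fix a multiple $h\ge500$ of 5. Consider networks $\mathcal N$ of load 1, with paths of at most $h$ servers and $C_j\le h^7R_j$ for all $j$. It is NP-hard to distinguish the following cases.*

1. *For every $\lambda\ge1$, all delays in $\lambda\mathcal N$ are at most $4h^2$.*
2. *For every $\lambda\in[1,h/500]$, the network $\lambda\mathcal N$ is unstable.*

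*On this class, TFA gives a dimensioning method of ratio $h$, and no polynomial-time method has ratio $h/500$ unless $\mathrm P=\mathrm{NP}$.*

*Proof.* Apply Lemma 4 and Propositions 1 and 2 to $\mathcal C(\Omega)$. A method of ratio $h/500$ answers at most $h/500$ in the first case, and more than $h/500$ in the second. The ratio $h$ was obtained after Lemma 1. ∎

In particular, take any sound polynomial-time stability test, such as PLP with flow splitting and the fix-point analysis of [1]. Unless $\mathrm P=\mathrm{NP}$, it fails at load $500/h$ on some networks that are stable at load 1.

**Theorem 2.** *Fix $h$ as above and $K\ge1$, and let $H=\lceil h^2\log_2(32Kh^2)\rceil$. Consider feed-forward networks $\mathcal N$ of load 1, with paths of at most $h$ servers and $C_j\le h^6HR_j$ for all $j$. It is NP-hard to distinguish the following cases.*

1. *For every $\lambda\ge1$, all delays in $\lambda\mathcal N$ are at most $4h^2$.*
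2. *For every $\lambda\in[1,h/500]$, some flow of $\lambda\mathcal N$ has worst-case delay larger than $4Kh^2$.*

*Proof.* Apply the same three results to $\mathcal F_H(\Omega)$, noting that $2^{H/h^2}/4\ge8Kh^2$. ∎

## 8 The loss due to unfolding

Unfolding may take exponential time, so Theorem 2 does not apply to it. We recall the construction of [1, Section 5.1].

Fix a root server and discard the servers from which it cannot be reached. The nodes of the unfolding are the paths $\pi$ of the network graph that end at the root. Node $\pi$ is a copy of the first server of $\pi$, and its successor is obtained by deleting that server. Whenever the longest common prefix of $\pi$ and the path of a flow has $k\ge1$ servers, a copy of this flow starts at node $\pi$ and crosses $k$ nodes.

It is proved in [1] that the worst-case delay of a flow ending at the root is at most that of its copy ending at the root of the unfolding.

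**Theorem 3.** *Let $h\ge500$ be a multiple of 5, and let $H\ge h/5$. There is a feed-forward network $\mathcal N$ of load 1, with $O(h^7H)$ servers, paths of at most $h$ servers and $C_j\le h^6HR_j$, such that:*

1. *for every $\lambda\ge1$, all delays in $\lambda\mathcal N$ are at most $4h^2$;*
2. *for some root and every $\lambda\in[1,h/500]$, a flow ending at the root of the unfolding of $\lambda\mathcal N$ has exact worst-case delay at least $2^{H/h^2}/4$.*

*Proof.* We construct a blind selector and a separable selector whose networks have isomorphic unfoldings.

Let $q$ be the least power of 2 with $q\ge16m^2$, and let $N=q^3$. Take for $X,Y,Z$ three copies of $\{1,\dots,N\}\times\{\pm1\}$. For an $N\times N$ matrix $B$ with entries $\pm1$, let $\Omega_B$ consist of all quadruples
$$\big((a,\xi),\ (a,\xi),\ (b,\zeta),\ B_{ab}\,\xi\zeta\big).$$

Let $J$ be the all-ones matrix. Then $\Omega_J$ is separable: declare fast the elements whose second coordinate is 1. All three elements are fast with probability $1/4$, and the sign is then 1.

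Let $B$ be a Hadamard matrix. We show that $\Omega_B$ is blind. Since $y$ is determined by $x$, a staircase $S$ selects an initial segment of $Z$ for each $x$. Cut $Z$ into $q$ equal consecutive blocks. For each $x$, at most one block is partly selected, and these blocks have total probability at most $1/q$.

The rest of $S$ is a disjoint union of $q$ rectangles, each with at most $2N$ rows and $2N/q$ columns. The matrix $(B_{ab}\xi\zeta)$ has spectral norm $2\sqrt N$. Hence
$$|\mathbb E[\sigma\mathbf 1_S]|\le\frac1q+q\,\frac{2\sqrt N\sqrt{4N^2/q}}{4N^2}=\frac2q\le\frac\varepsilon2.$$
The first claim follows from Proposition 1, with $\mathcal N=\mathcal F_H(\Omega_B)$.

The networks $\mathcal N$ and $\mathcal N'=\mathcal F_H(\Omega_J)$ have the same graph and the same server parameters. Take as root the hub given by Proposition 2 for $\mathcal N'$.

Let $\pi$ be a path ending at the root. Whenever $\pi$ uses a relay $(a,\xi)$ of $X$ or $Y$, it next uses some relay $(b,\zeta)$ of $Z$ in the same cell. Replace each such $(a,\xi)$ by $(a,B_{ab}\xi)$. This is an involution on the paths ending at the root, and it commutes with deleting the first server. It is therefore an automorphism of the tree, and it preserves the server parameters. Moreover, the sign under $B$ of each visit of $\pi$ equals the sign under $J$ of its image.

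In either network, count the flows whose path begins with a given path of the graph. The count is zero unless that path starts in $X$, has at most $h$ servers, and leaves each cell in the direction given by its sign. When these conditions hold, the count depends only on the length of the path and on its lanes.

The automorphism preserves all these data for every prefix of $\pi$. It thus preserves, for each $k$, the number of flow copies that start at node $\pi$ and cross exactly $k$ nodes. All flows have the same arrival curve, so the two unfoldings are isomorphic.

By Proposition 2 and the result of [1] recalled above, the unfolding of $\lambda\mathcal N'$ has a flow ending at the root with worst-case delay at least $2^{H/h^2}/4$. The same then holds for $\lambda\mathcal N$. ∎

No improvement of the analysis of trees can remove this loss, since the unfolding does not record whether it comes from $\mathcal N$ or from $\mathcal N'$.

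## 9 Conclusion

For FIFO networks with $h$-hop paths and high line rates, the best over-provisioning factor for stability that can be guaranteed in polynomial time is $\Theta(h)$, unless $\mathrm P=\mathrm{NP}$. Total flow analysis already attains this order. A substantially better guarantee for PLP or any tractable successor must therefore rely on additional assumptions about the network.

The main open question concerns the line rates. Our unstable trajectories need links much faster than the guaranteed rates. They also use the freedom of a (min,plus) server to pause after serving data early. The proofs do not cover strict service curves or a bounded ratio $C_j/R_j$, and in particular not the case $C_j=R_j$. It also remains to find the best constant in Theorem 1, which would determine whether the obstruction already appears for the short paths of industrial networks.
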